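# Maximal ReLU Shields for the Kinematic Bicycle Model and the Obstacle Spacing They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study shields that keep a Kinematic Bicycle Model (KBM) vehicle out of static, equal disks by steering alone. For every vehicle and safety radius, we give a closed-form Control Barrier Function (CBF) whose safe set is the largest possible for one obstacle. We then find an explicit spacing $d^*$ with the following property: the intersection of these sets is the largest safe set for every field of obstacles with centers at least $d$ apart if and only if $d\ge d^*$. For $d>d^*$, a ReLU network whose size is independent of the number of obstacles makes the whole intersection invariant. Finally, we determine up to absolute constants the spacing needed to guarantee that any safe state exists in a possibly infinite field. Suppose the safety radius $\bar r$ lies between the rear-axle offset and the turning radius $R$. Then this last spacing has order $R^{1/3}\bar r^{2/3}$, whereas $d^*$ has order $R^{1/2}\bar r^{1/2}$.

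## I. Introduction

A controller shield corrects the commands of an untrusted controller so that the state remains in a safe set, which is often described by a CBF [2]. Input constraints make shields difficult to design. Multiple obstacles add a further difficulty, since two valid barriers may demand incompatible inputs.

Ferlez, Elnaggar, Shoukry and Fleming [1] introduced ShieldNN, a closed-form CBF and ReLU shield for the KBM with bounded steering. Their guarantee has three limitations.

- Their existence theorem [1, Theorem 2] has a hypothesis that forces $\bar r>2R$. Other parameters depend on a numerical verifier that may fail.
- Their barrier excludes states from which the obstacle can be avoided.
- With several obstacles, safety holds only while a run-time monitor finds the steering constraints compatible.

In this paper, we remove the first two limitations, remove the third under a spacing condition, and establish how much spacing is necessary. Our results have three components.

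> **Maximal Barrier** (Section IV): For all parameters, we give a CBF that certifies exactly the states from which one disk can be avoided by steering. Its safe steering interval has explicit piecewise-linear endpoints, so no verifier is needed.

> **Maximal Multi-Obstacle Shield** (Sections V and VI): We find the exact spacing $d^*$ at which these barriers become compatible in every field. Above it, a ReLU filter that reads at most five obstacles protects the largest possible safe set, without a monitor.

> **Limit of Shielding** (Section VII): For an explicit length $\Delta$, every field with spacing at least $16\Delta$ has safe states. Below $d^*$, a sampled shield protects at least half of all states in such fields. Conversely, some infinite field with spacing $\Delta/64$ has no safe state at all.

**Related Work.** Certifying safety by a hard turn is a familiar idea for Dubins-type vehicles. It underlies evasive-maneuver barriers [3], turning-circle barriers [4], and tests for unavoidable collision [5]. Trende and Ögren [6] obtain the exact safe set of a Dubins car for one moving half-plane. They handle several half-planes by a sufficient condition, namely that one turning direction clears them all. Our Theorem 1 adapts turning-circle geometry to the non-affine KBM, and our main contribution is Theorems 2–5.

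Breeden and Panagou [7] explain why intersections of CBF sets can fail to be controlled invariant, and they develop tools for building invariant ones. Obstacles whose curvature does not exceed that of the tightest turn are also known to simplify path planning [8]. Thresholds for perpetual motion are known for *random* forests [9], [10], and separated forests that block *straight* segments are studied in [11]. We are not aware of earlier versions of either spacing threshold proved here.

Section VII borrows three ideas: backup-based shielding [12], the potential method of Erdős and Selfridge [13], and the observation from channeling theory [14] that a row of scatterers acts as a wall at grazing incidence.

## II. Preliminaries

### A. Notation

We write $[t]_+=\max\{t,0\}$ and $e(\theta)=(\cos\theta,\sin\theta)$, and $\|\cdot\|$ is the Euclidean norm. A set $O\subset\mathbb R^2$ is *$d$-separated* if its distinct points are at least $d$ apart; it may be infinite. Any finite composition of affine maps, minima and maxima is a ReLU network.

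### B. Barrier Functions

We use the following invariance principle, which does not require a Lipschitz feedback.

**Lemma 1.** *Let $c>0$, and let $H$ be continuous on $[0,T]$ with $H(0)\ge0$. Suppose that, on the set where $-c<H<0$, the function $H$ is locally absolutely continuous with $\dot H\ge0$ a.e. Then $H\ge0$ on $[0,T]$.*

*Proof.* Otherwise $H$ would pass from zero to a negative value across an interval on whose interior $-c<H<0$. But $H$ is nondecreasing on such an interval. ∎

## III. Problem Formulation

The vehicle has pose $q=(p,\psi)$ and speed $v\ge0$. It obeys

$$
\dot p=v\,e(\psi+\beta),\qquad \dot\psi=\frac v\ell\sin\beta,\qquad \dot v=a,\qquad |\beta|\le b. \tag{1}
$$

Here $\ell>0$ is the offset from the rear axle and $b\in(0,\pi/2)$. These are $\ell_r$ and $\beta_{\max}$ in [1]. Put

$$
R=\ell/\sin b,\qquad \rho=R\cos b .
$$

The rear axle $z=p-\ell e(\psi)$ satisfies $\dot z=v\cos\beta\,e(\psi)$. Its curvature is $\tan\beta/\ell$, which ranges over $[-1/\rho,1/\rho]$.

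For an obstacle center $o$, define $r$ and $\xi\in[-\pi,\pi]$ by $p-o=r\,e(\psi+\xi)$. The position of $o$ in the vehicle frame is $w=(x,y)=-r\,e(\xi)$. Then

$$
\dot r=v\cos(\xi-\beta),\qquad
\dot\xi=-\frac vr\sin(\xi-\beta)-\frac v\ell\sin\beta,\qquad
\dot y=-v\Big(1+\frac x\ell\Big)\sin\beta. \tag{2}
$$

An obstacle directly ahead may be reported as either $\xi=\pi$ or $\xi=-\pi$. We add the subscript $o$ when several obstacles are present.

A *path* is a solution of (1) with $v\equiv1$ and measurable $\beta$. Given $\bar r>0$ and a set of centers $O$, it is *safe* if $r_o\ge\bar r$ throughout for all $o\in O$. The *viability kernel* $\mathcal K(O)$ is the set of poses at which a safe path of infinite length begins. A shield that changes only the steering must cope with a controller that holds a positive speed. Hence no such shield can protect a pose outside $\mathcal K(O)$.

**Problem 1.** *Find $\mathcal K(O)$, and find a ReLU steering filter that makes it invariant regardless of the nominal controller.*

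**Problem 2.** *Find*

$$
d_c=\inf\{d>0:\mathcal K(O)\ne\emptyset\text{ for every }d\text{-separated }O\}.
$$

We solve Problem 1 for spacings $d>d^*$ in three steps: we find the kernel for one obstacle, bound the region in which an obstacle restricts the steering, and synthesize the filter. We then solve Problem 2 up to absolute constants.

## IV. A Maximal Barrier Function for the KBM Dynamics

Define

$$
S(\xi)=\cos\big([\,|\xi|-\tfrac\pi2-b\,]_+\big),\qquad
V=\sqrt{R^2+r^2+2Rr\,S(\xi)}-R,\qquad h=V-\bar r. \tag{3}
$$

The associated steering interval is

$$
I(\xi)=[-b,b]\cap[\mathfrak l(\xi),\mathfrak u(\xi)],\qquad
\mathfrak l(\xi)=\min\{b,\xi-\tfrac\pi2\},\quad \mathfrak u(\xi)=-\mathfrak l(-\xi). \tag{4}
$$

It is nonempty, because it contains the point of $[-b,b]$ nearest to $\xi$.

To interpret (3), let $c_\pm=(-\ell,\pm\rho)$ be the centers of the two tightest turns, and let

$$
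\Gamma=\{w\neq0:|\xi|>\tfrac\pi2+b\}=\{x>|y|\tan b\}.
$$

Since $\|w-c_\pm\|^2=R^2+r^2+2Rr\sin(\pm\xi-b)$, we have

$$
V=\max_\pm\|w-c_\pm\|-R\ \text{ on }\Gamma,\qquad V=\|w\|\ \text{ off }\Gamma. \tag{5}
$$

In particular, $\|w-c_\pm\|\le R+V$ everywhere.

Also $0<\partial V/\partial r\le1$. For $\gamma>0$, the level set $V=\gamma$ is given by

$$
r=r_\gamma(\xi):=\sqrt{R^2S(\xi)^2+2R\gamma+\gamma^2}-RS(\xi). \tag{6}
$$

Its largest radius occurs at $|\xi|=\pi$, where $S=\sin b$. This radius is

$$
L_\gamma=\sqrt{\ell^2+2R\gamma+\gamma^2}-\ell .
$$

It increases with $\gamma$ and satisfies

$$
L_\gamma^2+2\ell L_\gamma=\gamma^2+2R\gamma,\qquad\text{whence}\qquad \gamma\le L_\gamma\le\gamma/\sin b. \tag{7}
$$

**Theorem 1.** *Consider any $\ell>0$, $b\in(0,\pi/2)$ and $\bar r>0$.*

1. *Along any trajectory, at almost every time with $r>0$, the condition $\beta\in I(\xi)$ implies $\dot h\ge0$. The converse holds when $v>0$ and $|\xi|<\pi$.*
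2. *For one obstacle, $\mathcal K(\{o\})=\{h\ge0\}$.*

*Proof.* The function $h$ is $C^1$ in $(r,\xi)$. Off $\Gamma$, we have $\dot h=v\cos(\xi-\beta)$ and $|\xi-\beta|<3\pi/2$. The cosine is therefore nonnegative exactly when $|\xi-\beta|\le\pi/2$, that is, when $\beta\in I(\xi)$.

On $\Gamma$ we use the following consequence of (2):

$$
\frac{d}{dt}\|w-c_\pm\|^2=-2v\,(x+\ell)\,\frac{\sin(b\mp\beta)}{\sin b}. \tag{8}
$$

Here $x>0$, so the right side is nonpositive. For $v>0$ it vanishes exactly when $\beta=\pm b$. If $\pm\xi>0$, then $c_\pm$ attains the maximum in (5) and $I(\xi)=\{\pm b\}$. At almost every time, the derivative of the maximum equals that of each branch attaining it. This proves claim 1, including the head-on case.

Now suppose $h\ge0$. If $w\in\Gamma$, turn forever about the center that attains the maximum in (5). The distance to the obstacle then stays at least $V\ge\bar r$.

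If $w\notin\Gamma$, choose $\beta_0\in I(\xi)$ and steer so that $\psi+\beta$ stays constant, starting from $\beta=\beta_0$. This is admissible, since $\dot\beta=-\sin\beta/\ell$ makes $|\beta|$ nonincreasing. The point $p$ follows a ray on which $r$ is nondecreasing.

Conversely, suppose an infinite safe path starts with $V=V_0<\bar r$. By (5), the set $\{V\le V_0,\ r\ge\bar r\}$ is a compact subset of the open cone $\Gamma$. By (8), the path stays in this set. There $\dot r=\cos(\xi-\beta)$ is bounded above by a negative constant, which cannot persist for all time. ∎

## V. Compatibility of Several Barriers

An obstacle with $|\xi|\le\pi/2-b$ has $I(\xi)=[-b,b]$. Thus, at barrier level $\gamma$, only obstacles in

$$
E_\gamma=\{w\ne0: V(w)\le\gamma,\ |\xi|\ge\tfrac\pi2-b\}
$$

can restrict the steering. Define

$$
D(\gamma)=\sqrt{4\gamma^2+[1-\gamma/R]_+\,(L_\gamma^2-\gamma^2)},\qquad d^*=D(\bar r). \tag{9}
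$$

By (7),

$$
D(\gamma)^2=
\begin{cases}
L_\gamma^2+2\gamma L_\gamma\sin b+\gamma^2,&\gamma\le R,\\
4\gamma^2,&\gamma\ge R.
\end{cases} \tag{10}
$$

Hence $D$ is continuous and strictly increasing. Moreover $D(\gamma)\ge\max\{2\gamma,L_\gamma\}$, where for $\gamma\ge R$ we use $L_\gamma^2\le3\gamma^2$.

**Proposition 1.** *Let $A=\gamma(-\sin b,\cos b)$.*

1. *If $V(w)\le\gamma$, then $\|w-A\|\le D(\gamma)$.*
2. *The diameter of $E_\gamma$ is at most $D(\gamma)$.*

*Proof.* Claim 1 is immediate when $\|w\|\le\gamma$, so assume $\gamma<\|w\|\le L_\gamma$. Put $\tau=\gamma/R$, so that $A=\tau c_+$. Using $\|w-c_+\|\le R+\gamma$, we obtain

$$
\begin{aligned}
\|w-A\|^2&=(1-\tau)\|w\|^2+\tau\|w-c_+\|^2-\tau(1-\tau)R^2\\
&\le4\gamma^2+(1-\tau)(\|w\|^2-\gamma^2)\le D(\gamma)^2 .
\end{aligned}
$$

For claim 2, take $w_i=(x_i,y_i)\in E_\gamma$ for $i=1,2$. If neither point is in $\Gamma$, their distance is at most $2\gamma$.

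Otherwise, label them so that $w_1\in\Gamma$, with $x_1\ge x_2$ if both are in $\Gamma$. The set $E_\gamma$ is symmetric about the $x$-axis, and reflecting the points onto opposite sides of that axis does not decrease their distance. We may therefore assume $y_1\le0\le y_2$.

**Case 1: $w_2\in\Gamma$.** Projecting $w_2-c_-$ onto $(\sin b,\cos b)$ gives $x_2\sin b+y_2\cos b\le\gamma$. Together with $x_2>y_2\tan b$, this yields $y_2\le\gamma\cos b$. Since also $0<x_2\le x_1$, comparing coordinates shows that $\|w_1-w_2\|\le\|w_1-A\|\le D(\gamma)$.

**Case 2: $w_2\notin\Gamma$.** Then $\|w_2\|\le\gamma$. The polar angle of $w_2$ is in $[\pi/2-b,\pi/2+b]$, and that of $w_1$ is in $(-\pi/2+b,0]$. Rotate $w_2$ to polar angle $\pi/2+b$. The angle between the points does not decrease and stays below $\pi$, so their distance does not decrease. The rotated point lies on the segment from $0$ to $A$. By convexity,

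$$
\|w_1-w_2\|\le\max\{\|w_1\|,\|w_1-A\|\}\le D(\gamma).\qquad∎
$$

## VI. Synthesis of a Maximal ReLU Shield

Let $\mathcal C(O)=\{q:h_o(q)\ge0\text{ for all }o\in O\}$. Theorem 1 gives $\mathcal K(O)\subseteq\mathcal C(O)$.

**Design of the gate.** Fix $\delta>0$ and put

$$
n=\Big\lceil2\pi\sqrt{R/(\delta\sin b)}\,\Big\rceil .
$$

Let $\varphi$ be $\delta/4$ plus the piecewise-linear interpolant of $r_{\bar r}$ on $n$ equal subintervals of $[-\pi,\pi]$.

As a function of $S\in[\sin b,1]$, the right side of (6) has first and second derivatives bounded in absolute value by $R$ and $R/\sin b$. The function $S$ is $C^1$, with $|S'|\le1$ and $S'$ being $1$-Lipschitz. Hence $r_{\bar r}'$ is $(2R/\sin b)$-Lipschitz, and the interpolation error is at most

$$
\frac18\Big(\frac{2\pi}n\Big)^2\frac{2R}{\sin b}\le\frac\delta4 .
$$

Thus $r_{\bar r}\le\varphi\le r_{\bar r}+\delta/2$. Define

$$
g(r,\xi)=\frac{4b}\delta\,[r-\varphi(\xi)]_+ .
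$$

Since $0<\partial V/\partial r\le1$, we have

$$
h\le0\ \Longrightarrow\ g=0,\qquad\qquad h\ge\delta\ \Longrightarrow\ g\ge2b. \tag{11}
$$

**Design of the filter.** For a nominal input $\beta_0\in[-b,b]$, put

$$
\underline\beta=\max\Big\{-b,\ \max_o\big(\mathfrak l(\xi_o)-g_o\big)\Big\},\qquad
\overline\beta=\min\Big\{b,\ \min_o\big(\mathfrak u(\xi_o)+g_o\big)\Big\},
$$

$$
\mathcal N(q,\beta_0)=\min\{\overline\beta,\max\{\underline\beta,\beta_0\}\}. \tag{12}
$$

The approximation enters only through the gate, so it does not shrink the safe set.

**Theorem 2.** *Consider any $\ell$, $b$ and $\bar r$ as in Theorem 1. Let $O$ be $d$-separated with $d>d^*$, and choose any $\delta>0$ with $D(\bar r+\delta)<d$.*

1. *At every pose with $p\notin O$, we have $\underline\beta\le\overline\beta$. The filter is a ReLU network of constant depth and size at most an absolute constant times $n$. Its inputs are $\beta_0$ and the pairs $(r_o,\xi_o)$ of at most five nearest obstacles.*
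2. *The filter returns $\beta_0$ whenever $h_o\ge\delta$ for all $o$.*
3. *Every trajectory that starts in $\mathcal C(O)$ and is steered by the filter stays in $\mathcal C(O)$, whatever the nominal inputs.*
4. *Suppose the nominal feedback $(a,\beta_0)$ is continuous in $(q,v)$, grows at most linearly, and has $a\ge0$ when $v\le0$. Then a closed-loop trajectory exists for all time from every $q\in\mathcal C(O)$ and $v\ge0$.*

*Proof.* Call $o$ *inactive* if $[\mathfrak l(\xi_o)-g_o,\mathfrak u(\xi_o)+g_o]$ contains $[-b,b]$. By (4) and (11), this holds if $h_o\ge\delta$ or $|\xi_o|\le\pi/2-b$. Claim 2 follows.

Every active obstacle lies in $E_{\bar r+\delta}$, so by Proposition 1 there is at most one. Its interval contains the nonempty set $I(\xi_o)$. Hence $\underline\beta\le\overline\beta$.

An active obstacle has $r_o\le L_{\bar r+\delta}<d$. Any two obstacles closer than $d$ to $p$ subtend an angle greater than $\pi/3$ at $p$, so there are at most five of them. Each needs one copy of $\varphi$ and a bounded number of minima and maxima. Unused inputs can be filled with a distant dummy obstacle. This proves claim 1.

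If $-\bar r<h_o<0$, then $g_o=0$, so the output lies in $I(\xi_o)$. Theorem 1 and Lemma 1 show that every $h_o$ stays nonnegative as long as $p\notin O$. In particular $p$ never reaches $O$, and claim 3 follows. Claim 4 is proved in Appendix II-A. ∎

The spacing $d^*$ cannot be improved by any controller.

**Theorem 3.** *The equality $\mathcal K(O)=\mathcal C(O)$ holds for every $d$-separated $O$ if and only if $d\ge d^*$. In that case the set is nonempty. For $d<d^*$, the equality already fails with two obstacles.*

*Proof.* Suppose $d\ge d^*$ and $q\in\mathcal C(O)$. For each $0<\gamma<\bar r$ we have $D(\gamma)<d$. Apply Theorem 2 with radius $\gamma$, unit speed and zero nominal input. This gives an infinite path from $q$ that stays at distance at least $\gamma$ from $O$.

Parametrize these paths by rear-axle arc length, so that their headings are $1/\rho$-Lipschitz. As $\gamma\uparrow\bar r$, a subsequence of the headings converges locally uniformly to a $1/\rho$-Lipschitz function. The limit defines an admissible safe path, so $q\in\mathcal K(O)$.

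For nonemptiness, place the vehicle so that some obstacle is at $A=\bar r(-\sin b,\cos b)$, where $h=0$. By Proposition 1, the open set $\{V<\bar r\}$ lies in the closed disk of radius $d^*$ about $A$, and hence in its interior. It therefore contains no other obstacle.

Now let $d<d^*$. The curve $\{h=0,\ \pi/2+b<\xi<\pi\}$ has endpoints $-A$ and $(L_{\bar r},0)$. By (10), one of them is at distance $d^*$ from $A$. Put the first obstacle on the curve near that endpoint. Put the second near $A$, with $r_2=\bar r$ and $\xi_2$ slightly below $b-\pi/2$. The two can be chosen more than $d$ apart, and $h_1=h_2=0$.

By Theorem 1, an infinite safe path must keep $h_1\ge0$. Equation (8) then forces $\beta=b$ a.e. on an initial interval. But then $\dot r_2=\cos(\xi_2-b)<0$ initially, and the path enters the second disk. ∎

## VII. Extending the Shield to Closely Spaced Obstacles

Below $d^*$, obstacles must be considered jointly. The relevant length is

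$$
\Delta=\frac{\bar r}\varepsilon,\qquad \varepsilon=\min\big\{1,\ \max\{(\bar r/R)^{1/3},\ \sin b\}\big\}. \tag{13}
$$

### A. A Lane-Change Shield

Assume $16\Delta\le d<d^*$, and put

$$
\lambda=\sqrt{Rd},\qquad M=\lceil d/(12\bar r)\rceil,\qquad u_j=3\bar rj\quad(0\le j<M).
$$

Define $\theta_j\in[0,\pi/2)$ by $2\rho(1-\cos\theta_j)=u_j$. *Lane change $j$* applies $\beta=b$ for a distance $R\theta_j$, then $\beta=-b$ for the same distance, and then $\beta=0$ until the forward displacement is $\lambda$.

Appendix II-B shows that this maneuver is well defined. From $q$, it ends at the pose $q_j$ obtained by translating $q$ by $(\lambda,u_j)$ in the vehicle frame. In that frame, $p$ traces a graph $y=Y_j(x)$, which we extend by constants outside $[0,\lambda]$.

Choose a piecewise-linear $\tilde Y_j$ within $\bar r/10$ of $Y_j$, and define

$$
\phi_j(x,y)=\min\Big\{1,\ \Big[7-\frac{5|y-\tilde Y_j(x)|}{\bar r}\Big]_+,\ \Big[2+\frac x{\bar r}\Big]_+,\ \Big[2+\frac{\lambda-x}{\bar r}\Big]_+\Big\},
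$$

$$
B(q)=\frac1M\sum_j\sum_o\phi_j(w_o(q)),\qquad
J_j(q)=\sum_o\phi_j(w_o(q))+2B(q_j). \tag{14}
$$

Since $w_o(q_j)=w_o(q)-(\lambda,u_j)$, both $B$ and $J_j$ are ReLU networks in the relative obstacle positions.

The shield acts at successive decision poses. The nominal controller proposes a constant steering value for a fixed positive distance. The shield accepts it if the resulting arc is safe and ends with $B\le1/2$. Otherwise it executes a lane change that minimizes $J_j$.

**Theorem 4.** *Let $O$ be $d$-separated with $16\Delta\le d<d^*$.*

1. *If $B(q)\le1/2$, then a lane change minimizing $J_j(q)$ is safe and ends with $B<1/2$. Hence the shield is safe from every such pose. The scores depend only on obstacles within distance $3\lambda$.*
2. *Fix any heading and any segment of length $3\bar rM$ perpendicular to it. The fraction of positions on the segment with $B>1/2$ is at most $32(\Delta/d)^{3/2}\le1/2$.*

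*Proof.* See Appendix II-B. ∎

### B. A Field That Defeats Every Shield

**Theorem 5.** *For any $\ell$, $b$ and $\bar r$ as in Theorem 1, there is an infinite $(\Delta/64)$-separated set $O$ for which no path of length $R/10$ is safe.*

*Proof.* See Appendix II-C. ∎

**Corollary 1.** *For all such parameters,*

$$
\Delta/64\ \le\ d_c\ \le\ \min\{16\Delta,\ d^*\}.
$$

*Proof.* Theorem 5 gives the lower bound. The kernel is nonempty by Theorem 3 when $d\ge d^*$, and by Theorem 4 when $16\Delta\le d<d^*$. ∎

If $\ell\le\bar r\le R$, then $\Delta=R^{1/3}\bar r^{2/3}$, while (7) and (10) show that $d^*$ has order $\sqrt{R\bar r}$.

## VIII. Comparison with ShieldNN

The hypothesis of [1, Theorem 2] implies $\sigma(1-\sigma)+\sigma\bar r/R\ge2$ for some $\sigma\in(0,1)$, and hence $\bar r>2R$. Theorems 1–3 place no restriction on $\bar r/R$. When $\bar r\ge R$ we have $d^*=2\bar r$, so any uniform positive gap between the disks suffices for Theorem 2.

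The vehicle in [1] has $\ell=2$ m, $\tan b=1/2$ and $\bar r=4$ m, and its barrier uses $\sigma=0.48$. Evaluating the formulas gives the following comparison.

| | ShieldNN [1] | Filter (12) |
|---|---|---|
| Least certified head-on distance | 7.69 m | 5.47 m, which is optimal |
| Validity of the barrier | numerical verifier | Theorem 1 |
| Several obstacles | conditional on a monitor | guaranteed for centers at least 8.1 m apart |

## Appendix I. Discussion

**Question 1: When is the lane-change shield needed?** The range $16\Delta\le d<d^*$ is nonempty only if $R/\bar r>2^{18}$ and $\sin b<1/512$; see (15). Theorem 4 therefore serves mainly to identify the correct exponent, and Theorems 2 and 3 are the relevant results for road vehicles. We have not optimized the constants $16$ and $1/64$, and we do not determine $d_c$ exactly.

**Question 2: What lies outside the guarantees?** We assume static disks of equal radius, exact measurements and the dynamics (1). Filter (12) runs in continuous time, and its output may jump when an obstacle crosses the head-on direction. All its closed-loop trajectories are safe, but we do not claim uniqueness. A shield that is also allowed to stop the vehicle could protect additional states.

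## Appendix II. Proofs for Sections VI and VII

### A. Proof of Theorem 2, Claim 4

Write $X=(q,v)$, and form Euler polygons for the closed loop, reporting head-on obstacles as $\xi=\pi$. Work on an interval so short that $p$ moves less than $\bar r/2$. As the step tends to zero, a subsequence converges uniformly to a Lipschitz curve $X(\cdot)$. It satisfies $\dot v=a(X)$, so $v\ge0$.

Let $t$ be a time at which $X$ is differentiable. If no obstacle has both $|\xi|=\pi$ and $h\le\delta$, then the closed-loop field is continuous at $X(t)$, and the differential equation holds at $t$.

Otherwise, Proposition 1 shows that exactly one obstacle has these properties. Its coordinates satisfy $x>0$ and $y=0$. Since $O$ is countable, we may discard a null set of times and assume $\dot y(t)=0$.

Let $\beta^\pm$ be the filter outputs for the reports $\xi=\pm\pi$, and let $F^\pm$ be the corresponding values of the field. The functions $\mathfrak l$ and $\mathfrak u$ are nondecreasing and $\varphi(\pi)=\varphi(-\pi)$, so $\beta^-\le\beta^+$. Near $X(t)$, the field is close to $F^+$ where $y\le0$ and close to $F^-$ where $y>0$. Hence

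$$
\dot X(t)=\omega F^++(1-\omega)F^-\quad\text{for some }\omega\in[0,1].
$$

If $v(t)=0$, then $F^+=F^-$ and the equation holds. Otherwise (2) gives

$$
\omega\sin\beta^++(1-\omega)\sin\beta^-=0 .
$$

Suppose $\beta^-<0<\beta^+$. By (2), $|y|$ then increases at a rate bounded below along every sufficiently short Euler step near $X(t)$. The same holds for the limit, contradicting $\dot y(t)=0$.

Thus $\beta^-$ and $\beta^+$ do not have strictly opposite signs, and each one that carries positive weight is zero. So $\dot X(t)$ equals $F^+$ or $F^-$, as required.

By claim 3, the solution stays in $\mathcal C(O)$, so the construction can be repeated. Linear growth excludes finite escape time. ∎

### B. Proof of Theorem 4

**Step 1: parameter bounds.** If $\bar r\ge R$, then $d^*=2\bar r=2\Delta$, contrary to the hypothesis. So $\bar r<R$. By (7), (9) and (10),

$$
d^*\le L_{\bar r}+\bar r\le2\bar r/\sin b,\qquad (d^*)^2\le2\bar r(R+\bar r)<4R\bar r .
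$$

The first bound excludes $\Delta=\bar r/\sin b$, so $\Delta^3=R\bar r^2$. The second gives $d^3\ge4096R\bar r^2>1024\,d^2\bar r$. Therefore

$$
d>1024\,\bar r,\qquad \frac Rd>\frac d{4\bar r}>256,\qquad \sin b<\frac{2\bar r}d<\frac1{512},\qquad \rho>0.99R. \tag{15}
$$

**Step 2: the lane changes.** Since $u_j<d/4$, the angle $\theta_j$ exists, and

$$
\sin^2\theta_j\le u_j/\rho<d/(4\rho)<10^{-3}.
$$

The two arcs restore the heading and translate the vehicle by $(2\rho\sin\theta_j,u_j)$. Because $2\rho\sin\theta_j\le\sqrt{\rho d}\le\lambda$, the maneuver is well defined.

The direction of motion stays within $\theta_j+b<0.05$ of the initial heading, so $Y_j$ is $0.1$-Lipschitz. By (15),

$$
\ell^2\sin^2\theta_j<\frac{4R^2\bar r^2}{d^2}\cdot\frac d{4\rho}<\frac{d^2}{0.99\cdot4096}<\Big(\frac d{60}\Big)^2 .
$$

The lateral coordinate of the rear axle stays in $[0,u_j]$, and the relative heading stays in $[0,\theta_j]$. Hence $0\le Y_j\le d/4+d/60$.

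A point within $\bar r$ of the lane change has $-\bar r\le x\le\lambda+\bar r$ and $|y-Y_j(x)|\le1.1\bar r$. Thus $\phi_j=1$ at every such point. In the other direction,

$$
\phi_j(x,y)>0\ \Longrightarrow\ -2\bar r<x<\lambda+2\bar r\ \text{ and }\ |y-Y_j(x)|<1.5\bar r. \tag{16}
$$

**Step 3: averaging.** Fix $k$. The offsets $u_j$ are $3\bar r$ apart, so (16) gives

$$
\sum_j\phi_k\big(w-(\lambda,u_j)\big)\le1\quad\text{for every }w .
$$

This sum vanishes outside the rectangle

$$
(\lambda-2\bar r,\ 2\lambda+2\bar r)\times(-1.5\bar r,\ d/2+d/60+1.5\bar r),
$$

whose height is less than $0.6d$. Together with (15) and (16), this also proves the claim about the distance $3\lambda$.

Any two obstacles in the rectangle differ in abscissa by at least $0.8d$. Their number $N$ therefore satisfies

$$
N\le1+\frac{5\bar r}d+\frac54\sqrt{R/d}<\frac43\sqrt{R/d},
$$

where we used (15). Summing over the obstacles and over $k$, we obtain for every pose $q$

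$$
\frac1M\sum_jB(q_j)\le\frac NM<16\Big(\frac\Delta d\Big)^{3/2}=:\eta\le\frac14. \tag{17}
$$

**Step 4: conclusion.** If $B(q)\le1/2$, the average of the scores $J_j(q)$ is less than $1/2+2\eta\le1$. A minimizer therefore has $\sum_o\phi_j(w_o(q))<1$ and $B(q_j)<1/2$. The first inequality makes the lane change safe, and the second allows the argument to be repeated. The distances between decision poses are bounded below, so decisions cannot accumulate. This proves claim 1.

In (17), the pose $q_0$ is arbitrary and the $q_j$ are its lateral translates by $3\bar rj$. Fewer than $2\eta M$ of them have $B>1/2$. Integrating over a common lateral offset in $[0,3\bar r)$ proves claim 2. ∎

### C. Proof of Theorem 5

If $\varepsilon\ge1/64$, take $O=\bar r\mathbb Z^2$. Its spacing is $\bar r\ge\Delta/64$, and its open disks cover the plane.

Assume from now on that $\varepsilon<1/64$. Then $b\le1.01\varepsilon$ and $\bar r\le R\varepsilon^3$. In this proof $(x,y)$ are fixed world coordinates. Put

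$$
\tau=\frac\Delta{16}=\frac{\bar r}{16\varepsilon}\le\frac{R\varepsilon^2}{16},\qquad
f(x)=\frac{100}R\operatorname{dist}\Big(x,\frac R{50}\mathbb Z\Big)^2 .
$$

The function $f$ is even and $2$-Lipschitz. We place obstacles along translates of its graph and show that every path crosses one of these rows at a grazing angle.

**Step 1: construction.** The set

$$
O_1=\{(i\tau,\ f(i\tau)+j\tau):i,j\in\mathbb Z\}
$$

is $\tau$-separated. For each $i,j\in\mathbb Z$, consider the arc

$$
\{(f(y)+j\tau,\ y):\ i\tau\le y\le i\tau+\tau/2\}.
$$

It is connected and its endpoints are at least $\tau/2$ apart. So it is not covered by the pairwise disjoint open disks of radius $\tau/4$ about $O_1$. Choose an uncovered point on each arc, and let $O_2$ be the set of chosen points.

Points of $O_2$ with different $i$ are at least $\tau/2$ apart. Points with different $j$ are at least $\tau/\sqrt5$ apart, because $x-f(y)$ is $\sqrt5$-Lipschitz. Hence $O=O_1\cup O_2$ has spacing at least $\tau/4=\Delta/64$.

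The set $O$ has the following property, and it also has it with the axes exchanged.

> **(P)** For every $j\in\mathbb Z$ and $x_0\in\mathbb R$, some obstacle on the curve $y=f(x)+j\tau$ has abscissa within $\tau$ of $x_0$.

**Step 2: the path as a graph.** Take any path of length $R/10$. After possibly exchanging the axes and then replacing $x$ by $-x$, we may assume that $|\psi(0)|\le\pi/4$ and that (P) holds.

Since $|\dot\psi|\le1/R$, we have $|\psi|+b<0.902$ along the path. For angles in this range,

$$
\cos>0.6,\qquad \sec^2<2.8,\qquad |\tan|<4/3 .
$$

Thus $p$ traces a graph $y=Y(x)$ over an interval of length at least $0.06R$. As a function of $x$, the quantity $m=\tan\psi$ is Lipschitz, and

$$
|m|<4/3,\qquad |m'|\le5/R,\qquad |Y'-m|\le3\varepsilon\quad\text{a.e.}
$$

The interval contains a cell $[x_c-R/100,\,x_c+R/100]$ with $x_c\in(R/50)\mathbb Z$. On this cell, $f'(x)=200(x-x_c)/R$. Put $G=Y-f$ and $\nu=m-f'$. Then $\nu$ decreases across the cell from above $2/3$ to below $-2/3$, and

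$$
-205/R\le\nu'\le-195/R,\qquad |G'-\nu|\le3\varepsilon\quad\text{a.e.} \tag{18}
$$

**Step 3: a grazing crossing.** Let $Z$ be the subinterval of the cell on which $3\varepsilon\le\nu\le9\varepsilon$. By (18), the increase of $G$ across $Z$ is at least

$$
\int_Z(\nu-3\varepsilon)\,dx\ \ge\ \frac R{205}\cdot\frac{(6\varepsilon)^2}2\ >\ \frac{R\varepsilon^2}{16}\ \ge\ \tau .
$$

Hence $G(x_0)=j\tau$ for some $x_0\in Z$ and $j\in\mathbb Z$.

Because $205\tau/R<\varepsilon$ and $10\varepsilon<2/3$, the interval $[x_0-\tau,x_0+\tau]$ lies in the cell, and $0\le\nu\le10\varepsilon$ on it. Therefore $|G'|\le13\varepsilon$ a.e. on this interval.

By (P), there is an obstacle $(x_1,f(x_1)+j\tau)$ with $|x_1-x_0|\le\tau$. Its distance from the point $(x_1,Y(x_1))$ of the path is

$$
|G(x_1)-G(x_0)|\le13\varepsilon\tau=\frac{13}{16}\bar r<\bar r .
$$

So the path is not safe. ∎
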